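# A Sharp Converse to Loss Decomposition for Learning from a Centroid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Loss decomposition reduces Positive and Unlabeled (PU) learning of a kernel classifier to the estimation of one vector, the label centroid. This paper asks the reverse question: if a class can be learned from a centroid by any method, must it consist of kernel classifiers? Earlier converses assume that the class is closed under negation. We remove this assumption and find that the answer changes. Suppose that one centroid, known to accuracy $\tau$, suffices under every marginal distribution. Then each marginal admits a kernel in which all classifiers of the class have hinge risk at most $\varepsilon$ at norm $\mathcal O(1/(\tau\sqrt\varepsilon))$. Loss decomposition can therefore replace any centroid method at polynomial cost, provided that its kernel is chosen from the unlabeled data. For a kernel fixed in advance on $N$ points, the worst-case dimension is $\widetilde\Theta(\sqrt N/\tau)$ when $N^{-1/2}\le\tau\le(\ln N)^{-5}$, which is exponential in the bit length of an instance. If the method may return $L$ candidates, these bounds become $\mathcal O_L(\tau^{-1}\varepsilon^{-L/2})$ and $\widetilde\Theta((N^L/\tau^2)^{1/(L+1)})$. All exponents are optimal. For two successive centroids, the converse fails exponentially.

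**Index Terms**—PU Learning, Loss Decomposition, Centroid Estimation, Margin Complexity, Sign-Rank.

## 1 Introduction

A fully supervised learner reads every label. Many weakly supervised learners read only the *centroid* $\mathbb E[y\phi(x)]$ of a feature map $\phi$, and obtain everything else from unlabeled data. The centroid can often be estimated when individual labels are unavailable, as in the following settings:

- **PU learning [1].** Unlabeled examples are treated as noisy negatives, and the resulting bias is removed from the centroid.
- **Label noise [2], [3].** Class-conditional noise changes the centroid in a way that can be inverted.
- **Label proportions [4].** The centroid is recovered from the means and label frequencies of bags.
- **Private learning [5].** Each user sends a single randomized contribution to the centroid.

It is thus important to know which classes can be learned in this way. The existing results fall into three groups. The first shows that the risk of a linear-odd loss depends on the labels only through the centroid [2], [3], [6]. The Loss Decomposition and Centroid Estimation (LDCE) method of Gong *et al.* [1] belongs here. The second measures how stably a threshold function is determined by its centroid [7], [8], [9]. Both groups assume from the outset that the classifier is linear in the features.

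The third group proves that linearity is necessary, but only for classes that contain $-c$ whenever they contain $c$ [5], [10]. This restriction matters in PU learning, where the positive class is often a small cluster whose complement is not a plausible target. Adding the negations does not solve the problem, because the enlarged class need not remain learnable.

This paper treats arbitrary classes and arbitrary methods of decoding the centroid. The contributions are as follows:

1) Every class that is learnable from one centroid under all marginals is learnable by loss decomposition, with a kernel chosen from the marginal (Theorem 1). When the marginals range over bounded reweightings of one population, the two properties are polynomially equivalent.
2) We bound the margin complexity and dimension needed by a kernel that is fixed in advance (Theorem 2).
3) One construction shows that both results are optimal up to logarithmic factors (Theorem 3). It also shows that the lower bound of Daniely and Feldman [5] fails exponentially without closure under negation, and that two centroids can be exponentially stronger than every kernel.

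Section 2 reviews earlier work and Section 3 defines the problem. Section 4 recalls what loss decomposition guarantees. Section 5 develops the main tool, which Section 6 uses to prove the converse. Section 7 proves sharpness, and Section 8 concludes.

## 2 Related Work

The subject goes back to Chow [7], who showed that a halfspace is determined by its centroid. Stable versions on the Boolean cube are known for halfspaces [8] and polynomial threshold functions [9]. In weak supervision, du Plessis *et al.* [6] used the linear-odd condition to obtain convex PU risks. Patrini *et al.* [2] and Gao *et al.* [3] isolated the centroid as the only label statistic that such risks need.

In the converse direction, Daniely and Feldman [5], building on [11], studied statistical query learners whose label-dependent queries are fixed in advance. They proved that a negation-closed class has such a learner of polynomial complexity exactly when its margin complexity is polynomial. Their lower bound confuses $c$ with $-c$. Zhang [10] relates exact affine statistics to sign-rank, again for symmetric classes. Dagan and Feldman [12] showed that a margin is no longer sufficient when the unlabeled queries must also be fixed in advance.

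Limits on linear representations are studied in [13], [14], [15], and approximate versions in [16]. We take from [14], [15] the device of putting random signs on a sparse incidence structure and counting sign patterns. A recent paper [17] shows that a class learned by gradient descent under all distributions can need superpolynomial dimension. Its positive examples encode an index through inner products, as ours do.

Our upper bounds start from the duality between margin and discrepancy [18], in a soft form resembling the hard-core lemma [19]. The new step converts a dual witness into several different classifiers with nearly equal centroids. This step is a weighted form of dependent random choice [20], and the exponent $L/(L+1)$ is the one familiar from the Kővári–Sós–Turán theorem.

## 3 Problem Description

Let $\mathcal X$ be a finite set of size $N$, let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$, and let $D$ be a marginal distribution on $\mathcal X$. A *feature map* sends $\mathcal X$ into the unit ball of a real Hilbert space. The centroid of $c$ under a feature map $\phi$ is

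$$\mu_D(c)=\mathbb E_{x\sim D}[c(x)\phi(x)].$$

The error of $h$ is $\Pr_D[h\ne c]$, and $\operatorname{sign}(0)=1$.

In censoring PU learning [21], the observed label $\widetilde y$ equals $c(x)$, except that each positive label becomes $-1$ independently with probability $\eta<1$. Hence $\mathbb E[\widetilde y\mid x]=(1-\eta)c(x)-\eta$. The correction of [22] gives an unbiased estimator from $n$ examples:

$$\hat\mu=\frac1n\sum_{i=1}^n\frac{\widetilde y_i+\eta}{1-\eta}\,\phi(x_i),\qquad \mathbb E\|\hat\mu-\mu_D(c)\|\le\frac{2}{(1-\eta)\sqrt n}. \tag{1}$$

We place no restriction on what is done with such an estimate.

**Definition 1.** Let $L\ge1$ be an integer and $0<\tau\le1$. The class $\mathcal C$ is *$(L,\tau)$-decodable* on a family $\mathcal D$ of marginals if there are a feature map and a decoder with the following property. For every $D\in\mathcal D$, $c\in\mathcal C$ and $\hat\mu$ with $\|\hat\mu-\mu_D(c)\|\le\tau$, the decoder maps $(D,\hat\mu)$ to at most $L$ classifiers, one of which has error at most $1/8$. When no family is named, all marginals are meant.

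The decoder knows the marginal, has unlimited time, and may output classifiers outside $\mathcal C$. The case $L>1$ models a final choice made by validation. We write $k=L+1$ throughout, and

$$\mathcal D(D,\Lambda)=\{D' : D'(x)\le\Lambda D(x)\text{ for all }x\}$$

for the subpopulations of $D$ of mass at least $1/\Lambda$.

Three quantities describe how well kernels represent $\mathcal C$:

- The *soft-margin norm* $B_D(\varepsilon)$ is the least $B$ for which there are a feature map $\psi$ and vectors $w_c$ with $\|w_c\|\le B$ and $\mathbb E_D[1-c(x)\langle w_c,\psi(x)\rangle]_+\le\varepsilon$ for every $c\in\mathcal C$.
- The *margin complexity* $\operatorname{mc}(\mathcal C)$ is the least such $B$ when $c(x)\langle w_c,\psi(x)\rangle\ge1$ is required for all $c$ and $x$.
- The *sign-rank* $\operatorname{sr}(\mathcal C)$ is the least dimension in which $c(x)\langle w_c,\psi(x)\rangle>0$ can hold for all $c$ and $x$.

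## 4 Loss Decomposition

The upper bound on the hinge loss used in [1] equals $1+\ell(z)$, where

$$\ell(z)=\tfrac12\max(1,|z|)-\tfrac12z$$

is the double hinge loss of [6]. The first term is even and so needs no labels. By *loss decomposition with features $\psi$* we mean the convex program

$$\hat w\in\arg\min_{\|w\|\le B}\ \tfrac12\,\mathbb E_D\max\big(1,|\langle w,\psi(x)\rangle|\big)-\tfrac12\langle w,\hat\mu\rangle, \tag{2}$$

where $\hat\mu$ estimates the centroid under $\psi$. The following guarantee is standard.

**Lemma 1.** *If some $w$ with $\|w\|\le B$ has hinge risk at most $\varepsilon$ for $c$, then $\operatorname{sign}\langle\hat w,\psi\rangle$ has error at most $2\varepsilon+2B\|\hat\mu-\mu_D(c)\|$.*

*Proof.* Put $\xi=\|\hat\mu-\mu_D(c)\|$. On the ball, the objective of (2) is within $B\xi/2$ of the $\ell$-risk. Since $\ell(z)\le[1-z]_+$, the $\ell$-risk of $\hat w$ is at most $\varepsilon+B\xi$. Finally, $\ell\ge0$ everywhere and $\ell(z)\ge1/2$ for $z\le0$. □

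## 5 Analysis of Confusable Classifiers

This section shows that a class with no good kernel contains classifiers that no centroid can tell apart.

For a nonnegative function $\lambda$ on $\mathcal C\times\mathcal X$, write $\lambda(x)=\sum_c\lambda(c,x)$ and $|\lambda|=\sum_x\lambda(x)$. Define

$$\beta(\lambda)=\sup_{\|v_x\|\le1}\ \sum_{c}\Big\|\sum_x\lambda(c,x)\,c(x)\,v_x\Big\|, \tag{3}$$

where the vectors $v_x$ lie in any Hilbert space.

**Lemma 2.** *(a) If $B_D(\varepsilon)>B$, there are a distribution $\pi$ on $\mathcal C$ and a function $\lambda$ such that $0\le\lambda(c,x)\le\pi(c)D(x)$ and $|\lambda|>\varepsilon+B\beta(\lambda)$.*

*(b) If $\operatorname{mc}(\mathcal C)>B$, there is $\lambda\ge0$ with $|\lambda|=1$ and $\beta(\lambda)<1/B$.*

*Proof.* Consider the matrices $F(c,x)=\langle w_c,\psi(x)\rangle$ with $\|w_c\|\le B$ and $\|\psi(x)\|\le1$. They form a compact set, since dimension $N$ suffices. The set is convex, as one sees by taking direct sums with weights $\sqrt a$ and $\sqrt{1-a}$. The payoff

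$$\sum_{c,x}\lambda(c,x)\big(1-c(x)F(c,x)\big)$$

has minimum $|\lambda|-B\beta(\lambda)$ over this set.

For fixed $F$, its maximum over the pairs $(\pi,\lambda)$ with $0\le\lambda\le\pi D$ is the largest hinge risk of a row. Under (a), this exceeds $\varepsilon$. Its maximum over probability distributions $\lambda$ is $\max_{c,x}(1-c(x)F(c,x))$, which is positive under (b). The minimax theorem gives both claims. □

The witness $\lambda$ assigns a different hard distribution to each classifier. To defeat a decoder that knows the marginal, we need one distribution that is hard for $k$ classifiers at once. We obtain it by multiplying their densities.

**Lemma 3.** *Let $\pi$ be a distribution on $\mathcal C$ that is positive on every nonzero row of $\lambda$. Let $S\subseteq\{x:\lambda(x)>0\}$ be nonempty. For $\pi(c)>0$ and $x\in S$, put*

$$\rho(c,x)=\frac{\lambda(c,x)}{\pi(c)\lambda(x)},\qquad m=\sum_{x\in S}\lambda(x).$$

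*Suppose that $\mathbb E_{c\sim\pi}\,\rho(c,x)^2\le R$ for all $x\in S$, and that*

$$m\ge 4k^2\beta(\lambda)R^{L/2}/\tau. \tag{4}$$

*Then for every feature map $\phi$ there are $c_1,\dots,c_k\in\mathcal C$ and a distribution $D'$ on $S$ with*

$$\|\mu_{D'}(c_i)\|\le\tau,\qquad \Pr_{D'}[c_i\ne c_j]\ge\tfrac13\quad(i\ne j),\qquad D'(x)\le\frac2m\,\lambda(x)\prod_{i=1}^k\rho(c_i,x).$$

*In particular, no decoder for $\phi$ satisfies Definition 1 at $D'$.*

*Proof.* Draw $c_1,\dots,c_k$ independently from $\pi$, and define

$$s(x)=\lambda(x)\prod_{i=1}^k\rho(c_i,x)\quad(x\in S),\qquad |s|=\sum_{x\in S}s(x).$$

Since $\mathbb E_\pi\rho(c,x)=1$, we have $\mathbb E|s|=m$.

Fix $i$. Let $f(x)$ be vectors of norm at most one, which may depend on all the drawn classifiers except $c_i$. Put

$$V_x=f(x)\prod_{j\ne i}\rho(c_j,x).$$

We regard $V_x$ as one vector in the Hilbert space of square-integrable functions of $(c_j)_{j\ne i}$. By independence, its norm there is at most $R^{L/2}$. Writing out the expectation over $c_i$, and then applying the Cauchy–Schwarz inequality and (3), we get

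$$\begin{aligned}\mathbb E\Big\|\sum_{x\in S}s(x)c_i(x)f(x)\Big\|&=\sum_c\mathbb E\Big\|\sum_{x\in S}\lambda(c,x)c(x)V_x\Big\|\\&\le\sum_c\Big\|\sum_{x\in S}\lambda(c,x)c(x)V_x\Big\|_{L^2}\le\beta(\lambda)R^{L/2}.\end{aligned}\tag{5}$$

Now consider

$$Z=\frac1\tau\sum_i\Big\|\sum_xs(x)c_i(x)\phi(x)\Big\|+3\sum_{i<j}\Big|\sum_xs(x)c_i(x)c_j(x)\Big|.$$

Apply (5) with $f=\phi$ to the first sum and with $f=c_j$ to the second. Together with (4), this yields

$$\mathbb EZ\le\Big(\frac k\tau+\frac{3k(k-1)}2\Big)\beta(\lambda)R^{L/2}\le\frac m2.$$

Some outcome therefore has $|s|-Z\ge m/2$. Take $D'=s/|s|$ for this outcome. The inequality $|s|\ge m/2$ gives the density bound. The inequality $Z\le|s|$ gives $\|\mu_{D'}(c_i)\|\le\tau$ and $|\mathbb E_{D'}c_ic_j|\le1/3$, hence the distance bound.

The estimate $\hat\mu=0$ is valid for all $k$ targets. No classifier has error at most $1/8$ for two of them, so a list of $k-1$ classifiers misses one. □

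## 6 The Converse to Loss Decomposition

### 6.1 Kernels Chosen from the Marginal

**Theorem 1.** *Let $0<\varepsilon<1$. If $\mathcal C$ is $(L,\tau)$-decodable on $\mathcal D\big(D,\,2(2/\varepsilon)^{L+1}\big)$, then*

$$B_D(\varepsilon)\le\frac{4(L+1)^2}{\tau}\Big(\frac2\varepsilon\Big)^{L/2}. \tag{6}$$

*Proof.* Let $B$ be the right-hand side of (6), and suppose that $B_D(\varepsilon)>B$. Take $(\pi,\lambda)$ from Lemma 2(a), and let

$$S=\{x:\lambda(x)>0,\ \lambda(x)\ge\varepsilon D(x)/2\}.$$

Then $m\ge|\lambda|-\varepsilon/2>\varepsilon/2+B\beta(\lambda)$. On $S$ we have

$$\rho(c,x)\le D(x)/\lambda(x)\le2/\varepsilon.$$

As $\rho$ has mean one, we may take $R=2/\varepsilon$, and (4) holds. For any feature map, Lemma 3 gives a marginal on which decoding fails. This marginal satisfies

$$D'(x)\le\frac4\varepsilon\,D(x)\Big(\frac{D(x)}{\lambda(x)}\Big)^{L}\le2\Big(\frac2\varepsilon\Big)^{L+1}D(x),$$

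which contradicts the hypothesis. □

The bound depends on neither $N$ nor $|\mathcal C|$. Combining it with Lemma 1 gives an equivalence. Let $T_D(\Lambda)$ be the infimum of $1/\tau$ over all $\tau$ for which $\mathcal C$ is $(1,\tau)$-decodable on $\mathcal D(D,\Lambda)$.

**Corollary 1.** *For every class, every marginal, $\Lambda\ge1$ and $0<\varepsilon<1$,*

$$T_D(\Lambda)\le32\,B_D\Big(\frac1{32\Lambda}\Big),\qquad B_D(\varepsilon)\le\frac{23}{\sqrt\varepsilon}\,T_D\Big(\frac8{\varepsilon^2}\Big).$$

*Proof.* Hinge risk $1/(32\Lambda)$ under $D$ implies hinge risk at most $1/32$ under every $D'\le\Lambda D$. Lemma 1 with centroid error $1/(32B)$ then gives error at most $1/8$. The second inequality is Theorem 1 with $L=1$. □

**Corollary 2.** *Let $\mathcal C$ be $(L,\tau)$-decodable. For every $D$, $n$ and $\eta$, there are a feature map and a radius $B$ such that (1) and (2) learn every $c\in\mathcal C$ from $n$ PU examples with expected error*

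$$\mathcal O_L\Big(\big(\tau^2(1-\eta)^2n\big)^{-1/(L+2)}\Big).$$

*Proof.* By Lemma 1 and (1), the expected error is at most $2\varepsilon+4B_D(\varepsilon)/((1-\eta)\sqrt n)$. Insert (6) and set $\varepsilon=(\tau^2(1-\eta)^2n)^{-1/(L+2)}$. The claim is trivial if this value is at least one. □

**Remark 1:** When $D$ is unknown, one may use the empirical distribution of the $n$ instances. The kernel then depends on the sample only through its instances. Conditionally on them, (1) still holds, so Corollary 2 bounds the expected fraction of hidden training labels that are recovered incorrectly.

**Remark 2:** Theorem 1 is false if decoding is assumed only at $D$ itself. Spread half of the mass uniformly on $\{1,\dots,d\}$ and half on $\{\pm1\}^d$. For $a\in\{0,1\}^d$, let $c_a$ spell out $a$ on the first part and equal the parity indexed by $a$ on the second. Indicator features on the first part recover $a$ at accuracy $1/(5d)$. However, hinge risk $1/4$ at norm $B$ forces all $2^d$ Fourier coefficients of $\psi$ on the cube to have norm at least $1/(2B)$. Parseval's identity gives $B\ge2^{d/2-1}$.

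### 6.2 Kernels Fixed in Advance

**Theorem 2.** *If $\mathcal C$ is $(L,\tau)$-decodable, then*

$$\operatorname{mc}(\mathcal C)^2\le64\Big(\frac{N^L}{\tau^2}\Big)^{\frac1{L+1}},\qquad \operatorname{sr}(\mathcal C)\le C\Big(\frac{N^L}{\tau^2}\Big)^{\frac1{L+1}}\ln(2N),$$

*where $C$ is an absolute constant.*

*Proof.* Let $B=8(N^{L/2}/\tau)^{1/k}$, suppose that $\operatorname{mc}(\mathcal C)>B$, and take $\lambda$ from Lemma 2(b). Choosing orthonormal vectors in (3) shows that

$$b:=\sum_c\|\lambda(c,\cdot)\|_2\le\beta(\lambda)<1/B.$$

Set $\pi(c)=\|\lambda(c,\cdot)\|_2/b$. With $\rho$ defined as in Lemma 3,

$$\sum_{x:\lambda(x)>0}\lambda(x)^2\,\mathbb E_\pi\rho(c,x)^2=\sum_{c:\pi(c)>0}\frac{\|\lambda(c,\cdot)\|_2^2}{\pi(c)}=b^2<B^{-2}.$$

Let $R=4N/B^2$, and let $S$ consist of the points with $\lambda(x)>0$ and $\mathbb E_\pi\rho(c,x)^2\le R$. Then $\sum_{x\notin S}\lambda(x)^2\le1/(4N)$, so $m\ge1/2$ by the Cauchy–Schwarz inequality. Moreover,

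$$\frac{4k^2\beta(\lambda)R^{L/2}}{\tau}\le\frac{4k^2\,2^L}{8^k}=\frac{2k^2}{4^k}\le\frac12.$$

Lemma 3 now contradicts decodability. This proves the first bound.

For the second we use the $M^*$ bound [24, Section 9.4]. It states that if $T\subset\mathbb R^N$ is bounded and $G$ is an $r\times N$ standard Gaussian matrix, then

$$\mathbb E\operatorname{diam}(T\cap\ker G)\le C_0\,w(T)/\sqrt r,$$

where $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ for a standard Gaussian vector $g$.

Let $\psi:\mathcal X\to\mathbb R^N$ attain the margin complexity, and take $T=\operatorname{conv}\{\pm\psi(x)\}$. Then $w(T)\le\sqrt{2\ln(2N)}$. For $r=\mathcal O(\operatorname{mc}(\mathcal C)^2\ln(2N))$, there is therefore a $G$ whose kernel meets $T$ only in points of norm less than $1/\operatorname{mc}(\mathcal C)$.

For each $c$, every point of $\operatorname{conv}\{c(x)\psi(x)\}$ has norm at least $1/\operatorname{mc}(\mathcal C)$. The image of this set under $G$ thus misses the origin, and a hyperplane strictly separates the two. Hence $G\psi$ represents every $c$. □

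**Remark 3:** Both theorems extend to random feature maps $\phi_\omega$ and random decoders that succeed with probability at least $L/k+\kappa$ for every marginal and target. Apply Lemma 3 to the map $x\mapsto(\phi_\omega(x))_\omega$, valued in $L^2$, with accuracy $\tau'=\tau\sqrt{\kappa/(2k)}$. By Markov's inequality, the estimate $0$ is valid for all $k$ targets except with probability $\kappa/2$. Their average success probability is then at most $L/k+\kappa/2$. Thus the theorems hold with $\tau'$ in place of $\tau$. In particular, they cover the statistical query learners of [5]: $Q$ fixed label-dependent queries of tolerance $\tau$ form one centroid with accuracy $\tau/\sqrt Q$.

## 7 Sharpness Analyses

For negation-closed classes, the margin bound of [5] does not depend on $N$. We now show that for general classes the powers of $N$, $\varepsilon$ and $\tau$ in Section 6 are all necessary.

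### 7.1 The Construction

**Theorem 3.** *There are absolute constants $c_0>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $L\ge1$ and $1/\ln N\le\delta\le1/10$, and let $K$ be an integer with $(L+2)/\delta\le K\le N$. Put*

$$q=\Big(\frac KN\Big)^{1/k}N^{-4\delta},\qquad p=\frac{q}{8\sqrt{\ln(1/q)}},\qquad r=\Big\lfloor\frac{Np}{400}\Big\rfloor.$$

*There are a class $\mathcal C$ of at most $N$ classifiers on $N$ points and a feature map $\phi$ with these properties.*

*(i) For every $0<\varepsilon<1$, a decoder returns at most $L$ classifiers, one of error at most $\varepsilon$, for every marginal and target. Its only inputs are estimates of $\mathbb E_D[c\phi]$ and $\mathbb E_D[\phi]$ with accuracy*

$$\tau=\frac{c_0\,\delta^4\varepsilon^{3/2}}{k\sqrt K}.$$

*(ii) For every map $\psi:\mathcal X\to\mathbb R^r$, there are a target and a marginal on which every classifier $\operatorname{sign}\langle w,\psi\rangle$ has error greater than $1/4$. There is also a target on which every such classifier has error greater than $p/8$ under the uniform marginal $U$.*

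*(iii) $B_U(p/64)\ge\sqrt r/8$.*

The proof uses two lemmas. The first is the counting argument of [14], [15], in a form that allows errors.

**Lemma 4.** *Let $\Gamma\subseteq[N]\times[N]$ and $1\le r\le|\Gamma|/(200N)$. Signs can be assigned to $\Gamma$ so that every real matrix of rank at most $r$ has the wrong sign on more than $|\Gamma|/4$ of these entries.*

*Proof.* By Warren's theorem in the form given in [25], $s$ polynomials of degree at most $\Delta$ in $v\le s$ variables have at most $(8e\Delta s/v)^v$ sign patterns, zeros included. The entries of a matrix of rank at most $r$ are quadratic in $2Nr$ variables. With $y=Nr/|\Gamma|\le1/200$, the number of patterns on $\Gamma$ is at most

$$\exp\big(2y\ln(8e/y)\,|\Gamma|\big)\le e^{0.09|\Gamma|}.$$

Independent uniform signs agree with a fixed pattern on at least three quarters of $\Gamma$ with probability at most $e^{-|\Gamma|/8}$. A union bound completes the proof. □

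**Lemma 5.** *With the parameters of Theorem 3, there are unit vectors $v_1,\dots,v_N$, vectors $u_1,\dots,u_N$, and a number $t\in[\delta^{3/2}/\sqrt{2k},\,1]$ with the following properties. Here $u_I=\sum_{i\in I}u_i$, and $I$ ranges over the $k$-element subsets of $[N]$.*

*(a) $\|u_i\|\le2$ for all $i$, and $\|u_I\|\le k$ for all $I$.*

*(b) For each $I$, at most $K$ points $x$ satisfy $\langle u_I,v_x\rangle>(1-\delta)kt$.*

*(c) The set $\Gamma=\{(i,x):\langle u_i,v_x\rangle\ge t\}$ has at least $N^2p/2$ elements.*

*Proof.* Put

$$d=\lceil8(k+1)\delta^{-2}\ln N\rceil,\qquad t=\sqrt{2\ln(1/q)/d}.$$

Since $4\delta\ln N\le\ln(1/q)\le0.9\ln N$, the number $t$ lies in the stated range. Independently draw each $u_i$ from $\mathcal N(0,I_d/d)$ and each $v_x$ uniformly from $\{\pm d^{-1/2}\}^d$.

We have $\Pr[\chi_d^2\ge(1+\delta)d]\le e^{-d\delta^2/8}\le N^{-k-1}$. Except with probability $2/N$, it follows that $\|u_i\|^2\le1+\delta$ and $\|u_I\|^2\le k(1+\delta)$ for all $i$ and $I$. This gives (a).

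Condition on such vectors $u_i$. By Hoeffding's inequality, a given $x$ satisfies the inequality in (b) with probability at most

$$q^{k(1-\delta)^2/(1+\delta)}\le q^{k(1-3\delta)}\le\frac KN\,N^{3\delta-4k\delta(1-3\delta)}\le\frac KN\,N^{-2\delta}.$$

The probability that $K$ or more points do so is at most $(eN^{-2\delta})^K\le N^{-\delta K}\le N^{-k-1}$. Thus (b) fails with conditional probability at most $1/N$.

For (c), condition instead on the $v_x$. Each pair lies in $\Gamma$ with probability $p'=\Pr[\mathcal N(0,1)\ge z]$, where $z=\sqrt{2\ln(1/q)}\ge1$. The Gaussian tail bound gives

$$p'\ge\frac{e^{-z^2/2}}{2\sqrt{2\pi}\,z}\ge p.$$

The rows of $\Gamma$ are independent, and each has size at most $N$ and mean size $Np'$. Hence $\operatorname{Var}|\Gamma|\le N^3p'$, and (c) fails with probability at most $4/(Np)$. Since $Nq\ge N^{0.1}$, all three failure probabilities tend to zero uniformly in the parameters. □

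*Proof of Theorem 3.* Take $\Gamma$ from Lemma 5 and sign it by Lemma 4. Let $c_i(x)$ be the sign of $(i,x)$ if this pair lies in $\Gamma$, and $-1$ otherwise. Let $\mathcal C=\{c_1,\dots,c_N\}$.

**Part (ii).** Fix $\psi$. For any vectors $w_i$, the matrix $\langle w_i,\psi(x)\rangle$ errs on more than $|\Gamma|/4\ge N^2p/8$ entries of $\Gamma$. Choosing each $w_i$ optimally for the uniform distribution on row $i$ of $\Gamma$ proves the first claim. Choosing it optimally for $U$ proves the second.

**Part (iii).** Suppose that hinge risk $p/64$ is attained at norm $B\le\sqrt r/8$. Then at most $N^2p/32\le|\Gamma|/16$ pairs have $c_i(x)\langle w_i,\psi(x)\rangle<1/2$.

Apply a random projection $G$ with $r$ rows and independent $\mathcal N(0,1/r)$ entries. The variable $\langle Gw_i,G\psi(x)\rangle$ has mean $\langle w_i,\psi(x)\rangle$ and variance at most $2B^2/r$. Each remaining pair therefore gets the wrong sign with probability at most $8B^2/r\le1/8$. Some matrix of rank at most $r$ thus errs on at most $3|\Gamma|/16$ entries of $\Gamma$, contrary to the choice of signs.

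**Part (i).** Let $e_x$ be the standard basis of $\mathbb R^N$, and set

$$\phi(x)=\frac{(1,\,v_x,\,e_x)}{\sqrt3},\qquad\theta=\frac{\delta t\varepsilon}{64},\qquad J=\lceil K/\theta\rceil.$$

For small enough $c_0$, the lower bound on $t$ gives $\tau\le\theta^{3/2}/(3\sqrt K)$. Hence $\sigma=\sqrt3\,\tau$ satisfies $\sigma\sqrt J\le\theta$. Let $c_i$ be the target. The decoder proceeds in three steps.

*Step 1: label the heavy points.* The last block of the centroid provides a vector $\hat z$ with $\|\hat z-z\|_2\le\sigma$, where $z(x)=D(x)c_i(x)$. Let $H$ consist of the $\min(J,N)$ points with the largest $|\hat z(x)|$. Then

$$\sum_{x\in H}|\hat z(x)-z(x)|\le\theta. \tag{7}$$

Every output predicts $\operatorname{sign}\hat z(x)$ on $H$. By (7), this contributes error at most $\theta$.

If $T$ is a nonempty set of at most $K$ points outside $H$, then $|H|=J$, and

$$D(T)\le\sum_{x\in T}|\hat z(x)|+\sigma\sqrt K\le\frac KJ(1+\theta)+\theta\le3\theta. \tag{8}$$

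*Step 2: remove their contribution.* Let $P=\{x\notin H:c_i(x)=1\}$, and define

$$a=\sum_{x\in P}D(x),\qquad b=\sum_{x\in P}D(x)v_x.$$

The average of the two inputs estimates the corresponding sums over all positive points, each within $\sigma$. Subtract $\sum_{x\in H}[\hat z(x)]_+$ and $\sum_{x\in H}[\hat z(x)]_+v_x$, respectively. By (7), the results satisfy

$$|\hat a-a|\le2\theta,\qquad\|\hat b-b\|\le2\theta.$$

If $\hat a<\varepsilon/2$, predict $-1$ outside $H$ and stop. The total error is then at most $\varepsilon/2+3\theta\le\varepsilon$. Otherwise $a\ge\varepsilon/4$.

*Step 3: list the candidates.* For every index $j$ with

$$\langle u_j,\hat b\rangle\ge t\hat a-6\theta, \tag{9}$$

output the classifier that follows $c_j$ outside $H$. All positive points of the target satisfy $\langle u_i,v_x\rangle\ge t$, so $\langle u_i,b\rangle\ge ta$. The index $i$ therefore passes (9), and its classifier has error at most $\theta$.

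Suppose that a set $I$ of $k$ indices passes. Each $j\in I$ has $\langle u_j,b\rangle\ge ta-12\theta$, so

$$\langle u_I,b\rangle\ge kta-12k\theta.$$

On the other hand, Lemma 5(a), Lemma 5(b) and (8) give

$$\langle u_I,b\rangle\le(1-\delta)kta+3k\theta.$$

Hence $\delta ta\le15\theta$, whereas $\delta ta\ge\delta t\varepsilon/4=16\theta$. This contradiction shows that at most $L$ indices pass. □

### 7.2 Consequences

Let $\operatorname{sr}^*(N,L,\tau)$ be the largest sign-rank of an $(L,\tau)$-decodable class on $N$ points.

**Corollary 3.** *Fix $L$, and let $N$ be sufficiently large.*

*(a) For $N^{-1/2}\le\tau\le(\ln N)^{-5}$,*

$$\frac{1}{(\ln N)^5}\Big(\frac{N^L}{\tau^2}\Big)^{\frac1{L+1}}\le\operatorname{sr}^*(N,L,\tau)\le C\ln(2N)\Big(\frac{N^L}{\tau^2}\Big)^{\frac1{L+1}}.$$

*The classes attaining the lower bound also attain (6), at a suitable $\varepsilon$, up to a factor polylogarithmic in $1/(\tau\varepsilon)$.*

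*(b) For every fixed $\alpha>0$, there is $\tau>0$, independent of $N$, with $\operatorname{sr}^*(N,L,\tau)\ge N^{L/(L+1)-\alpha}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with $\delta=1/\ln N$ and $K=\lfloor c_L\delta^8/\tau^2\rfloor$, where $c_L>0$ is small. This $K$ is admissible, and part (i) at error $1/8$ gives $(L,\tau)$-decodability. Here $q=e^{-4}(K/N)^{1/k}$, so

$$r=\Omega_L\big((N^L/\tau^2)^{1/k}(\ln N)^{-8/k-1/2}\big).$$

Part (ii) gives the stated bound, since $8/k+1/2<5$.

Next take $\varepsilon=p/64$. As $Nq=e^{-4k}Kq^{-L}$, part (iii) gives

$$B_U(\varepsilon)\ge\tau^{-1}\varepsilon^{-L/2}(\ln N)^{-\mathcal O_L(1)}.$$

Also $N\le\tau^{-2}\varepsilon^{-k}$, which completes (a). For (b), take $\delta=\min(\alpha/5,1/10)$ and $K=\lceil(L+2)/\delta\rceil$. □

A *statistical query* returns the mean of a bounded function of $(x,y)$ up to a given tolerance. The next result uses no other access to the data, not even to unlabeled examples.

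**Corollary 4.** *Fix $\alpha>0$. For all large $N$, some class on $N$ points has sign-rank at least $N^{1/2-\alpha}$ and margin complexity at least $N^{1/4-\alpha}$, yet is learnable to error $\varepsilon$ under every marginal from $\operatorname{poly}(1/\varepsilon)\ln N$ non-adaptive statistical queries of tolerance $\operatorname{poly}(\varepsilon)/\sqrt{\ln N}$.*

*Proof.* Use the class of Corollary 3(b) with $L=1$. Its margin complexity is at least $\sqrt r/8$ by Theorem 3(iii), and it can be decoded at accuracy $\tau=\Omega(\varepsilon^{3/2})$.

By the Johnson–Lindenstrauss lemma [24], some linear map $G$ into dimension $\mathcal O(\tau^{-4}\ln N)$ preserves all products $\langle\phi(x),\phi(x')\rangle$ within $\tau^2/8$. Any two points $y,y'$ of $T=\operatorname{conv}\{\pm\phi(x)\}$ then satisfy

$$\|y-y'\|^2\le\|Gy-Gy'\|^2+\tau^2/2.$$

Query the coordinates of $\mathbb E[cG\phi]$ and $\mathbb E[G\phi]$, so that each vector has Euclidean error at most $\tau/4$. For each answer, choose a point of $T$ whose image is within $\tau/4$ of it. The chosen points are within $\tau$ of the two means required by Theorem 3(i). □

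By the simulation in [26], this class has a non-interactive locally private learner with $\operatorname{polylog}N$ users, for fixed error and privacy level. Once its negations are added, [5, Theorem 1.1] requires $N^{\Omega(1)}$ users. The symmetry hypothesis of that theorem is therefore essential.

Allowing a second centroid, chosen after the first has been seen, defeats even kernels that depend on the marginal.

**Corollary 5.** *For all large $N$, some class on $N$ points is learnable to error $\varepsilon$ under every marginal from two successive centroids of accuracy $\varepsilon^{3/2}/\operatorname{polylog}N$. Under the uniform marginal, every feature map that represents this class with error at most $10^{-5}$ has dimension $\Omega(N)$. Moreover, $B_U(10^{-6})=\Omega(\sqrt N)$.*

*Proof.* In Theorem 3, take $L=\lceil\ln N\rceil$, $\delta=1/\ln N$ and $K=\lceil(L+2)\ln N\rceil$. Then $e^{-5}\le q\le e^{-4}$ and $p>3\cdot10^{-4}$, so parts (ii) and (iii) give the lower bounds.

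The first centroid yields a list $h_1,\dots,h_L$, padded by repetition if necessary, with one member of error at most $\varepsilon/2$. The centroid of $(h_1,\dots,h_L)/\sqrt L$ at accuracy $\varepsilon/(2\sqrt L)$ estimates every error within $\varepsilon/4$. The member with the least estimated error has error at most $\varepsilon$. □

### 7.3 Exact Centroids

Chow's theorem concerns exact centroids of low dimension. Its literal converse fails already in dimension two.

**Proposition 1.** *For every integer $m\ge400$, some class on $2m^3$ points of the plane has sign-rank greater than $\lfloor m/400\rfloor$, while for every $D$ the two numbers $\mathbb E_D[c]$ and $\mathbb E_D[c\,x_1]$ determine its member $c$ on the support of $D$.*

*Proof.* We use the integer point–line configuration, as in [15]. Let $\mathcal X=[m]\times[2m^2]$. For $(a,b)\in[m]\times[m^2]$, put $c_{a,b}(x)=\operatorname{sign}(ax_1+b-x_2)$ off the line $x_2=ax_1+b$. Label the $m^4$ incidences by Lemma 4 with $N=2m^3$. This gives the sign-rank bound.

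For distinct parameter pairs, write $c=c_{a,b}$, $c'=c_{a',b'}$ and $g(x)=(a-a')x_1+b-b'$. Then $c\ge c'$ where $g>0$, and $c\le c'$ where $g<0$. Where $g=0$, they can differ only at the single intersection of the two lines.

Since $g$ is integer-valued, one of $g\pm1/2$ has strictly the sign of $c-c'$ wherever the classifiers differ. Its correlation with $c-c'$ is positive unless $c=c'$ on the support of $D$. That correlation vanishes if the two numbers agree. □

## 8 Conclusion

This paper determined, up to logarithmic factors, how far learning from one approximate centroid can depart from kernel classification. Loss decomposition can replace every distribution-free centroid method at polynomial cost when its kernel is chosen from the unlabeled data. A kernel fixed in advance may need dimension about $\sqrt N$. With a second centroid, some learnable classes are beyond every kernel of dimension $o(N)$.

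Three questions remain. First, the kernel of Theorem 1 solves a semidefinite program whose size is polynomial in $N$ and $|\mathcal C|$, and we give no efficient construction for succinctly described classes. Second, the classes in Section 7 are obtained by a probabilistic argument, and explicit examples are still needed. Third, Corollary 2 takes the flipping probability as known. Estimators such as [23] address this, but we have not determined the optimal rate when that probability must also be learned.
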